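# Two Samples per Step in Dynamic Programming: Optimal Sampling Rates from American Options to High-Dimensional Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based dynamic programming replaces the expectation at each of $T$ dates by an average over $M$ noise samples, shared by all states and actions. The usual analysis adds these errors over time and needs $M$ to be large. We prove that, for discretized diffusions with Lipschitz data, the errors average out over time once the samples come in antithetic pairs. If $A$ action sequences are admissible, the error in the optimal feedback value is $O(\sqrt{(1+\log A)/(MT)})$, with a constant that does not involve the dimension. The volatility may be controlled or degenerate, and the gain may depend on the whole path. In high dimension, no quadrature rule chosen without knowledge of the gain has a better rate. For control-affine problems with any compact set of controls in $\mathbb R^d$, the error is $O(\log(dMT)/\sqrt{MT})$. Two samples per date therefore suffice for convergence, both for American options and for high-dimensional drift control, although the sampled noise has rank one at every date.

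## 1. Introduction and Related Work

Stochastic optimal control describes decisions taken over time under random dynamics. Its applications range from option pricing (Longstaff & Schwartz, 2001) to sampling problems in machine learning (Domingo-Enrich et al., 2024). In discrete time, the value function solves a backward recursion that alternates an expectation and a maximum (Bertsekas & Shreve, 1978). A numerical method has to approximate that expectation at every date.

A common choice is to draw $M$ noise samples per date and use them for every state and action. This is called empirical dynamic programming (Haskell et al., 2016) or sample average approximation (Milz & Shapiro, 2025). Della Vecchia & Filipović (2025), the starting point of this work, combine it with kernel regression. Each date contributes a term of order $1/M$ to their bound on the squared error. They find that sampling dominates the running time, and they ask for rules that keep a guarantee with fewer nodes.

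Existing results require $M$ to grow with the accuracy or with the dimension. Sparse sampling has guarantees independent of the state space, with $M$ polynomial in the horizon and the inverse accuracy (Kearns et al., 2002). For time-discretized control with $d$-dimensional noise, Javeed & Milz (2026) obtain the sample-size rate $M^{-1/d}$ for $d\ge3$, and show that it is sharp uniformly over initial states. Multinomial trees and Gauss–Hermite schemes converge with $M$ fixed (He, 1990; Picarelli & Reisinger, 2020), but matching the covariance takes at least $d+1$ nodes. For American options, Chen & Goldberg (2018) give a dimension-free method of a different kind, based on fresh nested simulations.

We determine the best worst-case accuracy of $M$ shared nodes in high dimension. It depends on $M$ and $T$ only through the total number of nodes, $MT$.

**Contributions.** First, we show that antithetic sampling has error $O(\sqrt{(1+\log A)/(MT)})$ for controlled diffusions. Here $A$ counts action *sequences*, although the optimization is over feedback policies. For an American option, $A=T+1$. Second, we remove the dependence on the action set for control-affine problems, at the cost of a logarithm. Third, we prove a lower bound that matches the first rate and applies to every randomized quadrature rule. To our knowledge, no earlier error bound for this recursion is free of the dimension and tends to zero with $M$ fixed.

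Several ingredients are classical. Antithetic sampling is due to Hammersley & Morton (1956), and it has been used in option trees (Broadie et al., 1997) and stochastic programming (Freimer et al., 2012). Random batch methods also average small-sample errors over time (Jin et al., 2020). Our proof adapts Gaussian interpolation of a smoothed maximum (Guerra & Toninelli, 2002; Chatterjee, 2005) to regularized Bellman operators (Geist et al., 2019). Bounding a selection bias by an amount of information is an idea of Russo & Zou (2016).

**Organization.** Section 2 describes the model and Section 3 the sampling scheme. Section 4 decomposes the error and states the upper bounds. Section 5 gives the lower bound and compares quadrature rules. The proofs are in the appendices.

## 2. Setting and Stochastic Control Model

Divide a unit time interval into $T$ steps of length $h=1/T$. Let $Z_1,\dots,Z_T$ be independent $\mathcal N(0,I_d)$ vectors. The state starts at a fixed $X_0\in\mathbb R^n$ and follows

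$$X_{t+1}=X_t+h\,b_t(X_t,u_t)+\sqrt h\,\sigma_t(X_t,u_t)Z_{t+1}.\tag{1}$$

Actions belong to a compact metric space $\mathcal U$. The sequence $\boldsymbol u=(u_0,\dots,u_{T-1})$ must lie in a set $\mathcal A\subseteq\mathcal U^T$, which is either finite or all of $\mathcal U^T$. The gain is $\Psi(\boldsymbol u;X_0,\dots,X_T)$. We write $X^{\boldsymbol u}$ for the path generated by a fixed sequence, and $J(\boldsymbol u;z_1,\dots,z_T)$ for the gain as a function of the actions and the noise.

For noise laws $\nu_1,\dots,\nu_T$ and histories $\omega_t=(u_0,z_1,\dots,u_{t-1},z_t)$, the dynamic programming recursion is

$$V_T=J,\qquad Q_t(\omega_t,u)=\int V_{t+1}(\omega_t,u,z)\,\nu_{t+1}(dz),\qquad V_t(\omega_t)=\max_u Q_t(\omega_t,u).\tag{2}$$

The maximum is over actions that allow the sequence to be completed within $\mathcal A$. We reserve $V_0$ for the true value, obtained with $\nu_t=\mathcal N(0,I_d)$. For additive gains and $\mathcal A=\mathcal U^T$, (2) reduces to the usual Bellman equation on $\mathbb R^n$.

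**Assumption 1 (Lipschitz data).** The functions $b_t,\sigma_t,\Psi$ are continuous. There are constants $L,\bar\sigma$ and a seminorm $\ell$ on $\mathbb R^d$, with $\mathbb E\,\ell(Z_1)^4\le L^4$, such that

$$|b_t(x,u)-b_t(x',u)|\le L|x-x'|,\qquad \|\sigma_t(x,u)\|_{\rm op}\le\bar\sigma,$$

$$|(\sigma_t(x,u)-\sigma_t(x',u))z|\le \ell(z)\,|x-x'|.$$

For the path norm $\max_t|x_t|$, the local Lipschitz constant of $\Psi(\boldsymbol u;\cdot)$ at a path $x$ is at most $\Lambda(x)$. The function $\Lambda$ is continuous and grows at most exponentially.

These data enter our bounds only through

$$K:=5e^{8L^2}\bar\sigma\bar\Lambda,\qquad \bar\Lambda:=\Big(\mathbb E\sup_{\boldsymbol u\in\mathcal A}\Lambda(X^{\boldsymbol u})^4\Big)^{1/4}.\tag{3}$$

For a globally Lipschitz gain, $\bar\Lambda$ is the Lipschitz constant. If the volatility does not depend on the state, we can take $\ell=0$. We assume no ellipticity, convexity or smoothness of the value function.

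The next condition is used only for the second part of the main theorem.

**Assumption 2 (Control-affine problem).** The set $\mathcal U$ is contained in $\{u\in\mathbb R^d:|u|\le B\}$, and $\mathcal A=\mathcal U^T$. Moreover,

$$\sigma_t(x,u)=\sigma_t(x),\quad b_t(x,u)=b_t^0(x)+\sigma_t(x)u,\quad \Psi=\Phi(x_0,\dots,x_T)+h\sum_{t<T}F_t(x_t,u_t),$$

with $\Phi$ and $F_t$ continuous.

**Example 1 (American Options).** Consider $d$ assets with volatilities $\varsigma_i\le\varsigma$, correlation matrix $\rho$ and interest rate $r\ge0$. Take $X_0=0$, $X_{t+1}=X_t+\sqrt hZ_{t+1}$, and prices

$$S_t^i=S_0^i\exp\big((r-\varsigma_i^2/2)th+\varsigma_i(\rho^{1/2}X_t)_i\big).$$

An action sequence specifies an exercise date, so $|\mathcal A|=T+1$. Exercise at date $t$ pays $C_t(X_t)=e^{-rth}C(S_t)$ in date-zero money.

Suppose that $C$, as a function of the log-prices with the maximum norm, has local Lipschitz constant at most $\max_iS^i$. The max-call and the geometric basket put both satisfy this. The rows of $\rho^{1/2}$ have unit length, so Assumption 1 holds with

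$$L=0,\qquad\bar\sigma=1,\qquad K=5\varsigma\|S^*\|_{L^4},\qquad S^*:=\max_{t,i}S_t^i.$$

The dimension enters only through the size of the largest price.

## 3. Sample-Based Value Function Approximation

Let $M=2m$ and $N=MT$. Draw independent $\mathcal N(0,I_d)$ vectors $\boldsymbol z=(z_{t,j})_{t\le T,\,j\le m}$, and set

$$\widetilde\nu_t=\frac1M\sum_{j=1}^m\big(\delta_{z_{t,j}}+\delta_{-z_{t,j}}\big).\tag{4}$$

We write $\widetilde V_t$ for the solution of (2) with these laws. When $M=2$, the sampled model is a binary tree.

**Remark 1.** For a policy fixed before sampling, the expected gain under (4) is an unbiased estimate of its true expected gain. However, the policy selected by (2) knows all future nodes. Thus $\mathbb E\widetilde V_0-V_0$ is the value of an information relaxation, in the sense of Brown et al. (2010). A union bound over policies is of no use, since their number can be doubly exponential in $T$.

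**Example 2 (American Options, cont.).** Let $\mu_t$ be the law of $X_t$. View $V_t$ and $\widetilde V_t$ as functions of the current state of an unexercised option. Then $\widetilde V_t=\widetilde{\mathcal T}_t\widetilde V_{t+1}$, where

$$\widetilde{\mathcal T}_tf=\max\{C_t,\widetilde P_tf\},\qquad \widetilde P_tf(x)=\int f(x+\sqrt hz)\,\widetilde\nu_{t+1}(dz).$$

The following is the regression method of Della Vecchia & Filipović (2025), with (4) as its sampling step.

> **Algorithm 1 (Backward induction with antithetic samples).**
> Set $\widehat W_T=C_T$. For $t=T-1,\dots,0$:
> 1. Draw fresh vectors $z_{t+1,1},\dots,z_{t+1,m}$ and form $\widetilde\nu_{t+1}$.
> 2. Draw training states $x_i\sim\mu_t$ and compute the labels $\widetilde{\mathcal T}_t\widehat W_{t+1}(x_i)$.
> 3. Fit $\widehat W_t$ to these data by kernel ridge regression, or by any other regression method.

## 4. Error Analysis and Backward Propagation

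### 4.1 Error decomposition

By the reductions in Appendix A, we may assume that the actions are finite in number and the data are smooth. The analysis uses two constructions.

The first replaces each maximum in (2) by

$$\mathcal R(Q)=\max_\pi\big\{\langle\pi,Q\rangle-\Omega(\pi)/\lambda\big\},\qquad\lambda>0,$$

where $\pi$ ranges over probability vectors on the available actions. We use two penalties:

$$\Omega_0(\pi)=\sum_u\pi_u\log\pi_u,\qquad \Omega_\tau(\pi)=\mathrm{KL}\big(q_\pi\,\|\,\mathcal N(0,\tau I_d)\big)+\kappa\,\Omega_0(\pi).$$

Here $\tau,\kappa>0$, and $q_\pi$ is the density of $\sum_u\pi_u\mathcal N(\sqrt hu,\tau I_d)$. The penalty $\Omega_\tau$ is used only under Assumption 2. It charges the controller for the part of its action that remains visible through noise.

The second construction reveals the nodes gradually. For $\theta\in[0,1]$ and vectors $y=(y_{t,j})$, use the noise

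$$Z_t=\varepsilon_t\,y_{t,I_t}+\sqrt{1-\theta}\,G_t.\tag{5}$$

The signs $\varepsilon_t$ and the indices $I_t\in\{1,\dots,m\}$ are uniform, $G_t\sim\mathcal N(0,I_d)$, and all of these are independent. Let $w(\theta,y)$ be the regularized initial value, and put

$$\varphi(\theta)=\mathbb E\,w(\theta,\sqrt\theta\boldsymbol z).$$

The true model corresponds to $\theta=0$ and the sampled model to $\theta=1$. We decompose the error as

$$\widetilde V_0-V_0=\underbrace{\mathbb E\widetilde V_0-\varphi(1)+\varphi(0)-V_0}_{\rm I}+\underbrace{\varphi(1)-\varphi(0)}_{\rm II}+\underbrace{\widetilde V_0-\mathbb E\widetilde V_0}_{\rm III}.\tag{6}$$

One quantity controls the last two terms. Fix $(\theta,y)$, run the dynamics with noise (5), and draw each action from the maximizer in $\mathcal R$. Write $\mathbf E$ for expectation in this model, keeping $\mathbb E$ for the average over nodes. Let $\mathcal F_t$ be generated by $u_0,\dots,u_{t-1}$ and $(\varepsilon_s,I_s,G_s)_{s\le t}$. Let $\mathcal G_t$ contain, in addition, $u_t$ and $G_{t+1}$. Define

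$$\Gamma_{s,j}=\mathbf E\big[\varepsilon_s\mathbf 1_{\{I_s=j\}}\nabla_{z_s}J\,\big|\,\mathcal G_{s-1}\big],\qquad \mathcal E(\theta,y)=\sum_{s,j}\mathbf E|\Gamma_{s,j}|^2.$$

Thus $\mathcal E$ measures the sensitivity of the gain to the nodes. Moving an antithetic pair perturbs the noise by a vector with a random sign. Perturbations at different dates therefore form a martingale, and their squared sizes add. Appendix B.2 turns this into the estimate

$$\mathbb E\,\mathcal E(\theta,\sqrt\theta\boldsymbol z)\le K^2/N\qquad(0\le\theta\le1).\tag{7}$$

**Term I: Regularization Error.** For any noise laws, the regularized value minus the unregularized value lies in

$$\Big[0,\frac{\log|\mathcal A|}\lambda\Big]\ \text{ for }\Omega_0,\qquad \Big[-\frac{B^2}{2\tau\lambda},\frac{\kappa T\log|\mathcal U|}\lambda\Big]\ \text{ for }\Omega_\tau.\tag{8}$$

**Term II: Foresight Error.** The derivative of $\varphi$ is a sum of contributions from all decision dates. These are bounded by orthogonal martingale increments of $\Gamma$, so summing them costs no factor of $T$. Appendix B.3 proves

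$$|\varphi'(\theta)|\le\frac{\lambda K^2}{2N}.\tag{9}$$

This holds for $0<\theta<1$ with $\Omega_0$, and for $0<\theta\le1-\tau$ with $\Omega_\tau$.

**Term III: Fluctuation Error.** The squared gradient of $w$ in the nodes is at most $\mathcal E$. The Gaussian Poincaré inequality then gives

$$\operatorname{Var}(\widetilde V_0)\le K^2/N.\tag{10}$$

**Theorem 1 (Sampling errors average over time).** *Let Assumption 1 hold, let $T\ge1$, and let $M\ge2$ be even.*

*(a) If $\mathcal A$ is finite, then*

$$\big(\mathbb E|\widetilde V_0-V_0|^2\big)^{1/2}\le K\,\frac{1+\sqrt{2\log|\mathcal A|}}{\sqrt{MT}}.$$

*(b) If Assumption 2 holds, then*

$$\big(\mathbb E|\widetilde V_0-V_0|^2\big)^{1/2}\le K\,\frac{2+B\lceil\log_2(dMT)\rceil}{\sqrt{MT}}.$$

*Suppose also that $\ell=0$ and $\Lambda$ is constant. Then, with probability at least $1-\delta$, the error $|\widetilde V_0-V_0|$ is at most the corresponding bound plus $K\sqrt{2\log(2/\delta)/(MT)}$.*

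Part (a) covers any fixed number of exercises or switches with $M=2$. Indeed, with at most $k$ changes of action, $\log|\mathcal A|\le(k+1)\log(T|\mathcal U|)$. With unrestricted switching, including volatility control, it gives $O(\sqrt{(1+\log|\mathcal U|)/M})$ uniformly in $T$. Part (b) allows a new $d$-dimensional action at every date and still converges with $M=2$.

**Remark 2.** Part (a) also holds for zero-sum games in which each action prefix is assigned to a maximizer or a minimizer. The term $\sqrt{2\log|\mathcal A|}$ becomes $2\sqrt{\log|\mathcal A|}$; see Appendix B.5.

**Remark 3.** If $\sigma$ is a constant matrix, the sampled recursion uses only the vectors $\sigma z_{t,j}$. For $M=2$, these are the rescaled increments of a single noise path. Part (a) therefore estimates $V_0$ from one observed path, even when $\sigma\sigma^\top$ is unknown and $d$ is much larger than $T$.

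**Example 3 (American Options, cont.).** Denote the regression errors of Algorithm 1 by

$$\eta_t^2=\mathbb E\|\widehat W_t-\widetilde{\mathcal T}_t\widehat W_{t+1}\|^2_{L^2_{\mu_t}}.$$

**Corollary 1 (American Option Pricing).** *For every date $t$,*

$$\Big(\mathbb E\|\widehat W_t-V_t\|_{L^2_{\mu_t}}^2\Big)^{1/2}\le\sum_{s=t}^{T-1}\eta_s+5\varsigma\|S^*\|_{L^4}\,\frac{1+\sqrt{2\log(T+1)}}{\sqrt{MT}}.$$

The total contribution of sampling to the squared error is of order $\log(T+1)/(MT)$. The bound of Della Vecchia & Filipović (2025) charges $1/M$ at each date.

## 5. Lower Bounds and Comparisons

An *$M$-node rule* is a random sequence of probability measures $\nu_1,\dots,\nu_T$ on $\mathbb R^d$, each with at most $M$ atoms. Its law may depend on $d,T,M$ and the number of action sequences, but not on the gain. Nodes and weights may be correlated across dates. This includes moment matching and randomized quasi-Monte Carlo. Write $V_0^\nu$ for the resulting value of (2).

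**Theorem 2 (Optimality).** *Let $A\ge1$ be an integer and let $d\ge2M+2\log A+8$. For every $M$-node rule, there is a problem with $b=0$, $\sigma=I_d$, $\Lambda=1$ and $|\mathcal A|\le A$ such that*

$$\mathbb E|V_0^\nu-V_0|\ge\frac1{100}\min\Big\{1,\sqrt{\frac{1+\log A}{MT}}\Big\}.$$

In this range of dimensions, Theorem 1(a) is thus minimax optimal up to a constant whenever $1+\log A\le MT$. Table 1 shows that the two usual alternatives miss this rate even without control.

*Table 1. Worst-case root mean square error for $b=0$, $\sigma=I_d$, a $1$-Lipschitz gain and $A=1$.*

| Rule | Error |
|---|---|
| Independent samples | at least $M^{-1/2}$ |
| Any deterministic rule | at least $\frac17\sqrt{d/T}\,M^{-1/d}$ |
| Antithetic samples | at most $5(MT)^{-1/2}$ |

For the first row, take the first coordinate of $X_T$ as the gain. The error then has law $\mathcal N(0,1/M)$.

The second row is the classical quantization bound. Take $X_0=0$, and let the gain be the distance from $X_1$ to the $M$ states allowed by the rule. Then $V_0^\nu=0$. A ball of radius $R$ has Gaussian measure at most $(R\sqrt{e/d})^d$. Choosing $R=\sqrt{d/e}\,(2M)^{-1/d}$ gives $V_0\ge\sqrt hR/2$. In particular, monomial rules have no dimension-free guarantee for Lipschitz gains.

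## 6. Conclusions and Future Work

With antithetic pairs, the sampling error of dynamic programming is governed by the total number of samples over all dates. For a finite set of action sequences, the resulting rate is optimal in high dimension.

These results concern sampling error. They do not make the exact recursion cheap to solve, and the regression errors in Corollary 1 need their own analysis. We do not know whether the factor $\sqrt{\log T}$ is necessary for American options, or whether the logarithm in Theorem 1(b) can be removed. Other noise laws, and the performance of the sampled policy in the true model, are natural next questions.

## A. Auxiliary Lemmas

**Reductions.** Assumption 1 gives $\max_t|X_t^{\boldsymbol u}|\le C(1+|z|)$ and $|J|\le Ce^{C|z|}$, uniformly in $\boldsymbol u$. In these reductions, $C$ may depend on all parameters.

Under Assumption 2, round the actions to increasingly fine finite nets of $\mathcal U$. For each $z$, the resulting change in $J$ tends to zero uniformly in $\boldsymbol u$. By dominated convergence, the restricted values converge to $V_0$ and, for each draw of the nodes, to $\widetilde V_0$. Restricting the actions does not increase $K$.

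With finitely many actions, convolve the data in the state variables with a smooth kernel of shrinking compact support. This preserves $L,\ell,\bar\sigma$ and the structure in Assumption 2. The function $\Lambda$ is replaced by its maximum over a shrinking ball. Dominated convergence gives convergence of both values and of $K$.

Mean square bounds pass to these limits by Fatou's lemma. Lipschitz bounds in the nodes pass to them pointwise. We may therefore assume that the actions are finite in number, and that $J$ is smooth with derivatives up to order two bounded by $Ce^{C|z|}$.

**Lemma 1 (Regularized maxima).** *For both penalties, $\mathcal R$ is smooth and has a bounded Hessian. Its gradient is the maximizer $\pi$, which has full support. Let $U\sim\pi$ and $G\sim\mathcal N(0,I_d)$ be independent.*

*(i) For $\Omega_0$, we have $\nabla^2\mathcal R[f,f]=\lambda\operatorname{Var}f(U)$.*

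*(ii) For $\Omega_\tau$, if $f(u)=\mathbb E\,g(\sqrt hu+sG)$ with $s^2\ge\tau$, then*

$$0\le\nabla^2\mathcal R[f,f]\le\lambda\operatorname{Var}g(\sqrt hU+sG).$$

*Proof.* Both penalties are convex and finite on the simplex, and smooth in its interior. The entropy term forces the maximizer into the interior. For a direction $\alpha$ with $\sum_u\alpha_u=0$,

$$\nabla^2\Omega_0[\alpha,\alpha]=\sum_u\frac{\alpha_u^2}{\pi_u},\qquad \nabla^2\Omega_\tau[\alpha,\alpha]=\int\frac{q_\alpha^2}{q_\pi}+\kappa\sum_u\frac{\alpha_u^2}{\pi_u},$$

where $q_\alpha$ is defined by linearity. These forms are positive definite. The implicit function theorem gives smoothness, $\nabla\mathcal R=\pi$, and

$$\nabla^2\mathcal R[f,f]=\lambda\sup_{\sum\alpha_u=0}\big\{2\langle\alpha,f\rangle-\nabla^2\Omega[\alpha,\alpha]\big\}.$$

This proves (i). It also bounds the Hessian for $\Omega_\tau$ by $(\lambda/\kappa)\operatorname{Var}f(U)$.

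For (ii), set $\bar g(a)=\mathbb E\,g(a+\sqrt{s^2-\tau}\,G)$ and $c=\int\bar g\,q_\pi$. Then $\langle\alpha,f\rangle=\int(\bar g-c)q_\alpha$, and pointwise

$$2(\bar g-c)q_\alpha-q_\alpha^2/q_\pi\le(\bar g-c)^2q_\pi.$$

Integrate and apply Jensen's inequality. ∎

Since $\mathcal R$ has bounded first and second derivatives, the regularized value functions inherit the growth bounds of $J$. This applies to their derivatives up to order two in the past noise, in $y$ and in $\sqrt{1-\theta}$. The differentiations under integrals below are therefore justified. In particular, $\varphi$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$.

**Lemma 2 (Martingale perturbations).** *There is a quantity $\Xi(\theta,y)$ with the following property. If each $\Delta_s$ is square integrable and $\mathcal F_s$-measurable, and $\mathbf E[\Delta_s\mid\mathcal F_{s-1},u_{s-1}]=0$, then*

$$\Big|\mathbf E\sum_s\langle\nabla_{z_s}J,\Delta_s\rangle\Big|^2\le\Xi\cdot h\sum_s\mathbf E|\Delta_s|^2.\tag{11}$$

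*Moreover, $\mathbb E\,\Xi(\theta,\sqrt\theta\boldsymbol z)\le K^2/2$. If $\ell=0$ and $\Lambda$ is constant, then $\Xi\le K^2/2$ everywhere.*

*Proof.* Freeze the actions and differentiate (1) in the direction $\Delta$. The derivative $\xi$ satisfies $\xi_0=0$ and

$$\xi_{t+1}=\xi_t+h\,(\partial_xb_t)\xi_t+\sqrt h\,\partial_x(\sigma_tZ_{t+1})\xi_t+\sqrt h\,\sigma_t\Delta_{t+1}.$$

The last two terms are martingale differences. For the first of them, this is because it is linear in $Z_{t+1}$, which is centered and independent of $(\mathcal F_t,u_t)$.

Put $a_t=\mathbf E\max_{r\le t}|\xi_r|^2$ and $\ell_t=\mathbf E\,\ell(Z_t)^2$. Apply Cauchy–Schwarz to the drift and Doob's $L^2$ inequality to the two martingales:

$$a_t\le12\bar\sigma^2h\sum_s\mathbf E|\Delta_s|^2+h\sum_{r<t}(3L^2+12\ell_{r+1})\,a_r.$$

The discrete Gronwall inequality yields

$$a_T\le12\bar\sigma^2\,\Pi\,h\sum_s\mathbf E|\Delta_s|^2,\qquad \Pi:=\prod_{t=1}^T(1+3L^2h+12h\ell_t).$$

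By the chain rule, $|\sum_s\langle\nabla_{z_s}J,\Delta_s\rangle|\le\Lambda(X)\max_t|\xi_t|$. Hence (11) holds with $\Xi=12\bar\sigma^2\,\Pi\,\mathbf E\Lambda(X)^2$.

Now take $y=\sqrt\theta\boldsymbol z$. After averaging over the nodes, the vectors (5) are independent standard Gaussians. Jensen's inequality gives

$$\mathbb E\big(\mathbf E\Lambda(X)^2\big)^2\le\bar\Lambda^4,\qquad\mathbb E\,\ell_t^2\le L^4.$$

The $\ell_t$ are independent, so $(\mathbb E\Pi^2)^{1/2}\le(1+15L^2h)^T\le e^{15L^2}$. By Cauchy–Schwarz, $\mathbb E\Xi\le12e^{15L^2}\bar\sigma^2\bar\Lambda^2\le K^2/2$. If $\ell=0$, then $\Pi\le e^{3L^2}$, which gives the last claim. ∎

## B. Technical Details on Section 4

Write $v_t$ and $Q_t$ for the regularized value and action-value functions. They depend on the history $\omega_t$ and on $(\theta,y)$, and $v_0=w$.

### B.1 Term I

For $\Omega_0$, we have $\mathcal R(Q)=\lambda^{-1}\log\sum_ue^{\lambda Q(u)}$. Let $n(\boldsymbol a)$ be the number of admissible completions of an action prefix $\boldsymbol a$. Then $n(\boldsymbol a)=\sum_un(\boldsymbol a,u)$. Backward induction shows that regularization raises the value at this prefix by an amount in $[0,\lambda^{-1}\log n(\boldsymbol a)]$.

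For $\Omega_\tau$, convexity gives

$$0\le\mathrm{KL}\big(q_\pi\,\|\,\mathcal N(0,\tau I_d)\big)\le hB^2/(2\tau).$$

Also $-\log|\mathcal U|\le\Omega_0\le0$. Summing over the $T$ dates proves (8).

### B.2 Sensitivity to the nodes

The gradient of $\mathcal R$ is the law of the next action. Backward induction therefore gives $\nabla_{z_s}v_t=\mathbf E[\nabla_{z_s}J\mid\mathcal F_t]$ for $s\le t$. Differentiating the expectations through (5), and applying the same induction, gives

$$\nabla_{y_{s,j}}Q_t(\omega_t,u_t)=\mathbf E[\Gamma_{s,j}\mid\mathcal F_t,u_t]\quad(s>t),\qquad\nabla_{y_{s,j}}w=\mathbf E\,\Gamma_{s,j},\tag{12}$$

$$\partial_\theta w=-\frac1{2\sqrt{1-\theta}}\,\mathbf E\sum_s\langle\nabla_{z_s}J,G_s\rangle\qquad(\theta<1).\tag{13}$$

At a fixed history, $Q_t$ and $v_t$ do not depend on $y_{s,j}$ for $s\le t$.

Apply Lemma 2 with $\Delta_s=\varepsilon_s\Gamma_{s,I_s}$. Since $(\varepsilon_s,I_s)$ is independent of $\mathcal G_{s-1}$, this is a martingale difference, and

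$$\mathbf E\sum_s\langle\nabla_{z_s}J,\Delta_s\rangle=\mathcal E,\qquad\sum_s\mathbf E|\Delta_s|^2=\mathcal E/m.$$

Thus $\mathcal E^2\le\Xi h\mathcal E/m$, which means

$$\mathcal E\le2\Xi/N.\tag{14}$$

Taking expectations proves (7).

### B.3 Term II

Let $\mathcal L=\partial_\theta+\frac12\sum_c\partial_c^2$, where $c$ runs over the scalar coordinates of $y$. Gaussian integration by parts gives

$$\varphi'(\theta)=\mathbb E\,(\mathcal Lw)(\theta,\sqrt\theta\boldsymbol z).$$

For $\theta<1$, the density of $Z_{t+1}$ is an average of Gaussian densities with means $\pm y_{t+1,j}$ and covariance $(1-\theta)I_d$. The operator $\mathcal L$ annihilates each of them. This density involves only the nodes of date $t+1$, while $v_{t+1}$ involves only later nodes. The product rule therefore has no cross term, and

$$\mathcal LQ_t=\int\mathcal Lv_{t+1}\,d\nu_{t+1}.$$

The chain rule gives

$$\mathcal Lv_t=\langle\pi_t,\mathcal LQ_t\rangle+\frac12\sum_c\nabla^2\mathcal R[\partial_cQ_t,\partial_cQ_t].$$

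Since $\mathcal Lv_T=0$, it follows that

$$\mathcal Lw=\frac12\sum_c\sum_{t<T}\mathbf E\,\nabla^2\mathcal R[\partial_cQ_t,\partial_cQ_t].\tag{15}$$

Fix a coordinate $c$ belonging to date $s$, and let $\Gamma_c$ be the corresponding coordinate of $\Gamma$. Only dates $t<s$ contribute to (15). We claim that

$$0\le\nabla^2\mathcal R[\partial_cQ_t,\partial_cQ_t]\le\lambda\operatorname{Var}\big(\mathbf E[\Gamma_c\mid\mathcal G_t]\,\big|\,\mathcal F_t\big).\tag{16}$$

For $\Omega_0$, this follows from (12), Lemma 1(i) and conditional Jensen.

For $\Omega_\tau$, put $Y_t=\sqrt hu_t+\sqrt{1-\theta}\,G_{t+1}$. Assumption 2 gives

$$X_{t+1}=X_t+hb_t^0(X_t)+\sqrt h\,\sigma_t(X_t)\big(Y_t+\varepsilon_{t+1}y_{t+1,I_{t+1}}\big).$$

Past running rewards add the same constant to all later action values. Later action probabilities therefore depend on the past only through the states. Also, $\nabla_{z_s}J$ is a function of the state path and of $(u_r,Z_{r+1})_{r\ge s}$.

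Consequently, given $\mathcal F_t$, we have $\mathbf E[\Gamma_c\mid\mathcal G_t]=g(Y_t)$ for some function $g$. By (12), $\partial_cQ_t(u)$ is the mean of $g(\sqrt hu+\sqrt{1-\theta}\,G)$. Lemma 1(ii) proves (16) when $1-\theta\ge\tau$.

The increments $\mathbf E[\Gamma_c\mid\mathcal G_t]-\mathbf E[\Gamma_c\mid\mathcal F_t]$ are orthogonal, because

$$\mathcal F_0\subset\mathcal G_0\subset\mathcal F_1\subset\mathcal G_1\subset\cdots.$$

Their second moments sum to at most $\mathbf E\Gamma_c^2$. Equations (15) and (16) thus give $|\mathcal Lw|\le\lambda\mathcal E/2$. Together with (7), this proves (9).

### B.4 Term III

We use two standard facts about a standard Gaussian vector $\boldsymbol z$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). For continuously differentiable $f$, we have $\operatorname{Var}f(\boldsymbol z)\le\mathbb E|\nabla f(\boldsymbol z)|^2$. For $a$-Lipschitz $f$, we have $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/(2a^2)}$.

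Take the penalty $\Omega_0$ and $\theta=1$. Equation (12) gives $|\nabla_yw|^2\le\mathcal E$, so $\operatorname{Var}w(1,\boldsymbol z)\le K^2/N$. By (8), $w(1,\cdot)$ converges uniformly to $\widetilde V_0$ as $\lambda\to\infty$. This proves (10).

If $\ell=0$ and $\Lambda$ is constant, Lemma 2 and (14) show that $\widetilde V_0$ is $K/\sqrt N$-Lipschitz in the nodes. The high-probability statement in Theorem 1 then follows from the mean square bounds.

### B.5 Final Bounds

**Proof of Theorem 1(a).** With $\Omega_0$, equations (6), (8) and (9) give

$$|\mathbb E\widetilde V_0-V_0|\le\inf_{\lambda>0}\Big\{\frac{\log|\mathcal A|}\lambda+\frac{\lambda K^2}{2N}\Big\}=K\sqrt{\frac{2\log|\mathcal A|}N}.$$

Add the standard deviation bound from (10). ∎

For Remark 2, use $-\mathcal R(-Q)$ at the minimizer's prefixes. Its gradient is still a probability vector, and its Hessian satisfies (16) in absolute value. The induction in B.1 now gives the interval $[-\lambda^{-1}\log|\mathcal A|,\lambda^{-1}\log|\mathcal A|]$. Term I doubles, and the other two bounds are unchanged.

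**Proof of Theorem 1(b).** Let $\psi(\theta)$ be defined like $\varphi(\theta)$, without regularization. Then $\psi(0)=V_0$ and $\psi(1)=\mathbb E\widetilde V_0$.

For $0<\tau\le1/2$, use $\Omega_\tau$ on the interval $[1-2\tau,1-\tau]$. By (8) and (9),

$$|\psi(1-\tau)-\psi(1-2\tau)|\le\frac{B^2}{2\tau\lambda}+\frac{\kappa T\log|\mathcal U|}\lambda+\frac{\lambda\tau K^2}{2N}.$$

Let $\kappa\to0$ and optimize over $\lambda$. The bound becomes $BK/\sqrt N$, whatever the values of $\tau$ and $|\mathcal U|$. Summing over $\tau=2^{-1},\dots,2^{-k}$ gives

$$|\psi(1-2^{-k})-\psi(0)|\le kBK/\sqrt N.\tag{17}$$

On the remaining interval, use $\Omega_0$. By (12) and (13),

$$\varphi'(\theta)=\mathbb E\,\mathbf E\sum_s\langle\nabla_{z_s}J,\Delta_s\rangle,\qquad\Delta_s=\frac{\varepsilon_sz_{s,I_s}}{2\sqrt\theta}-\frac{G_s}{2\sqrt{1-\theta}}.$$

Given the nodes, these are martingale differences. They satisfy $\mathbb E\mathbf E|\Delta_s|^2=d/(4\theta(1-\theta))$. Lemma 2 and Cauchy–Schwarz give

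$$|\varphi'(\theta)|\le\frac K2\sqrt{\frac d{1-\theta}}\qquad(1/2\le\theta<1).$$

Integrate and let $\lambda\to\infty$ to obtain

$$|\psi(1)-\psi(1-2^{-k})|\le K\sqrt{d\,2^{-k}}.\tag{18}$$

Choose $k=\lceil\log_2(dN)\rceil$, and combine (17), (18) and (10). ∎

**Proof of Corollary 1.** Write $\|f\|_t^2=\mathbb E\|f\|^2_{L^2_{\mu_t}}$. A problem started from $x$ at date $t$ fits our setting if the dynamics are frozen during the first $t$ steps. Apply Theorem 1(a) to it and integrate over $x\sim\mu_t$. By Jensen's inequality,

$$\|\widetilde V_t-V_t\|_t\le5\varsigma\|S^*\|_{L^4}\frac{1+\sqrt{2\log(T+1)}}{\sqrt{MT}}.$$

Let $e_t=\widehat W_t-\widetilde V_t$. Pointwise,

$$|\widetilde{\mathcal T}_t\widehat W_{t+1}-\widetilde{\mathcal T}_t\widetilde V_{t+1}|^2\le\widetilde P_t(e_{t+1}^2).$$

Each node of $\widetilde P_t$ is a standard Gaussian vector independent of $e_{t+1}$. Hence $\mathbb E\int\widetilde P_t(e_{t+1}^2)\,d\mu_t=\|e_{t+1}\|_{t+1}^2$. It follows that $\|e_t\|_t\le\eta_t+\|e_{t+1}\|_{t+1}$. Since $e_T=0$, iteration and the triangle inequality finish the proof. ∎

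## C. Technical Details on Section 5

**Lemma 3.** *Let $v$ be uniform on the unit sphere of $\mathbb R^d$. Let $R$ be the length of its projection on a fixed subspace of dimension $p\ge1$, where $d\ge2p+6$. For every interval $I$ of length $l$,*

$$\mathbb P(\log R^2\notin I)\ge\tfrac14e^{-pl^2/2}.$$

*Proof.* We have $R^2\sim\mathrm{Beta}(a,b)$, with $a=p/2$ and $b=(d-p)/2\ge a+3$. On $(-\infty,0)$, the variable $\xi=\log R^2$ has density $e^{-f}$, where

$$f(x)=-ax-(b-1)\log(1-e^x)+\text{const}.$$

The density vanishes at both ends, so $\mathbb Ef'(\xi)=0$. The function $f''(x)=(b-1)e^x/(1-e^x)^2$ is increasing. A beta integral gives

$$\mathbb Ef''(\xi)=\frac{a(a+b-1)}{b-2}\le p.$$

By Taylor's formula, the relative entropy of the law of $\xi$ with respect to that of $\xi+l$ is

$$\mathbb E[f(\xi-l)-f(\xi)]\le pl^2/2.$$

The Bretagnolle–Huber inequality states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for probability measures $P,P'$ and any event $E$ (Tsybakov, 2009, Lemma 2.6). Hence

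$$\mathbb P(\xi\notin I)+\mathbb P(\xi+l\in I)\ge\tfrac12e^{-pl^2/2}.$$

Up to a null set, the second event is contained in the first. ∎

**Proof of Theorem 2.** Set

$$k=\max\{1,\lfloor A/2\rfloor\},\quad H=1+\log k,\quad t=\min\{T,\lceil H/M\rceil\},\quad p=Mt.$$

Then $p\le M+H$, so $d\ge2p+6$. Take $X_0=0$ and $c_0=\sqrt{2t/(\pi T)}$. Draw independent uniform unit vectors $v_1,\dots,v_k$, independently of the rule.

The controller makes one decision, at date zero. It chooses an index $i$ and a sign, and receives

$$\pm\big(|\langle v_i,X_t\rangle|-c_0\big).$$

If $A=1$, only the positive sign is available. The gain is $1$-Lipschitz, and $V_0=0$.

Condition on the rule. In its model, $X_t$ lies in a fixed subspace of dimension $p$. Write the projection of $v_i$ on that subspace as $R_i\zeta_i$, with $|\zeta_i|=1$. The lengths $R_i$ are independent of the directions $\zeta_i$. Let $c_i$ be the mean of $|\langle\zeta_i,X_t\rangle|$ in the rule's model. Then

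$$|V_0^\nu-V_0|=\max_{i\le k}|R_ic_i-c_0|.$$

Condition also on the directions, and put $\gamma=\frac14\min\{1,\sqrt{H/p}\}$. The event $|R_ic_i-c_0|\le\gamma c_0$ is either empty or confines $\log R_i^2$ to an interval of length

$$2\log\frac{1+\gamma}{1-\gamma}\le5\gamma.$$

By Lemma 3, it fails with probability at least $\frac14e^{-H}=1/(4ek)$. These events are independent over $i$, so

$$\mathbb E|V_0^\nu-V_0|\ge\big(1-e^{-1/(4e)}\big)\gamma c_0.$$

Since $t/T\ge\min\{1,H/(MT)\}$,

$$\gamma c_0\ge\frac14\sqrt{\frac2\pi}\,\min\Big\{1,\sqrt{\frac H{MT}}\Big\}.$$

Finally, $k\ge A/3$ gives $1+\log A\le2.1H$. These inequalities prove the claimed bound on average over $v_1,\dots,v_k$. It therefore holds for at least one fixed choice of these vectors. ∎
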